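# Smoothing Along Level Curves in Mediation Analysis with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a continuous treatment, direct and indirect effects are contrasts of a surface, the mediated response $\eta(t,t')=\mathbb E[Y(t,M(t'))]$. Double machine learning (DML) estimates this surface at the rate of a one-dimensional regression. We show that, when both pathways are active, the attainable rate is set by the smoothness of its level curves, even if the surface itself is only Lipschitz. Level curves are straight in a natural effect model with an unknown link. There we obtain root-$n$ asymptotic normality for the mediated response, and hence for a dose-response curve of unspecified shape. We determine the minimax risk uniformly in the proportion mediated, which plays the role of a bandwidth. For an unknown level curve of smoothness $S$, the minimax rate is $n^{-S/(2S+1)}$ plus a product of nuisance errors. On the same class, estimators of the dose-response curve that ignore the mediator cannot beat $n^{-1/3}$.

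## 1 INTRODUCTION

A treatment given in doses often acts through several channels. Blood glucose, for instance, may affect cognition directly or through changes in brain structure, and the two explanations call for different interventions. Mediation analysis separates them by letting the dose play two roles: a dose $t$ acts directly on the outcome, and a dose $t'$ sets the mediator. The mean outcome is then a surface over pairs of doses.

Zenati et al. (2025) estimate this surface by kernel-based DML. Although two doses are localized with bandwidth $h$, their variance has order $1/(nh)$ and not $1/(nh^2)$. The reason is that the estimator adds two local averages, one over units treated near $t$ and one over units treated near $t'$. The order of the variance depends on how widely each dose is spread, and not on how the two are paired.

This raises a question: *does one need to smooth across the surface at all?* If the doses are paired so that they move along a level curve, both are spread and there is no smoothing bias. But the level curve is unknown, and learning it might cost as much as learning the surface.

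We first treat straight level curves, which arise when a constant proportion $\kappa$ of the effect is mediated. If mediation is partial, the mediated response is root-$n$ estimable whatever the shape of the link (Theorem 1). Second, we find the minimax risk for an $s$-smooth link. Apart from nuisance error, it has order
$$\min\big\{(n|\kappa(1-\kappa)|)^{-1/2},\;n^{-s/(2s+1)}\big\},$$
and it is attained without knowing $\kappa$ (Theorem 2). Third, we find the minimax risk when the level curve is an unknown smooth function (Theorem 3). Finally, we show that the mediator is needed for these rates even when the target is the dose-response curve, and we give a bandwidth rule and confidence intervals.

### 1.1 Related Work

The mediated response has been estimated by weighting (Huber et al., 2020; Huang et al., 2022), by kernel embeddings (Singh et al., 2021) and by DML (Xu et al., 2021; Zenati et al., 2025). The last two papers are closest to ours. They localize the scores of Tchetgen Tchetgen and Shpitser (2012) and Farbmacher et al. (2022), and reach the rate $n^{-2/5}$. For dose-response curves, the benchmark rate is likewise determined by the smoothness of the target (Kennedy et al., 2017; Bonvini and Kennedy, 2022; Kim and Wang, 2026).

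Root-$n$ rates are available under a parametric natural effect model (Lange et al., 2012). They are also available if the estimand is changed to a stochastic or modified intervention (Díaz and Hejazi, 2020; Gilbert et al., 2024). Our Lemma 1 is a variant of the calculations behind the latter approach, but we keep the estimand at fixed doses. Schindl and Wasserman (2025) find an elbow similar to that of Theorem 2 as a stochastic intervention concentrates on one dose. In our setting the elbow is driven by a feature of the unknown distribution.

Ordinary regression behaves differently. The link of a single-index or composite function costs a nonparametric rate (Gaïffas and Lecué, 2007; Juditsky et al., 2009). So does the integral of a bivariate regression along a known curve (Chen and Gao, 2025). A nearer analogue of our result is root-$n$ estimation of convolution densities (Frees, 1994).

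Our proofs borrow average derivatives from Powell et al. (1989), local counting arguments from Birgé (1983), and bandwidth selection from Lepski (1990). The minimax formulation follows Balakrishnan et al. (2023). The lower bound for nuisance error adapts constructions of Robins et al. (2009) and Jin and Syrgkanis (2024).

## 2 BACKGROUND

This section fixes the notation and the standing assumptions.

### 2.1 Mediated response

We observe i.i.d. copies of an outcome $Y$, a treatment $T\in[0,1]$, a mediator $M$ and covariates $X$. The last two take values in standard Borel spaces.

**Definition 1 (Mediated response).** For $a,b\in[0,1]$, let $\eta(a,b)=\mathbb E[Y(a,M(b))]$.

The dose-response curve is $t\mapsto\eta(t,t)$. The natural direct and indirect effects are $\eta(t',t)-\eta(t,t)$ and $\eta(t',t')-\eta(t',t)$.

We fix a target $(t,t')\in(0,1)^2$, a number $H>0$ with $t\pm2H,\ t'\pm2H\in(0,1)$, and a constant $c\in(0,1/100]$. The constants denoted $C$, and those hidden in $\asymp$, depend only on $c$, $H$, the smoothness indices, and the kernels, weights and degrees chosen below.

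### 2.2 Identification and nuisance parameters

Fix jointly measurable versions of the treatment density and the conditional mean outcome. Write
$$\rho_b=f_{T\mid X,M}(b\mid X,M),\qquad \mu_a=\mathbb E[Y\mid T=a,M,X],$$
$$\pi_b=\mathbb E[\rho_b\mid X],\qquad \omega_{a,b}=\mathbb E[\mu_a\rho_b\mid X]/\pi_b .$$
Thus $\pi_b=f_{T\mid X}(b\mid X)$, and $\omega$ is the cross conditional mean outcome. We assume sequential ignorability (Imai et al., 2010), which we use only through the mediation formula of Pearl (2001):
$$\eta(a,b)=\mathbb E[\omega_{a,b}].$$

**Assumption 1 (Boundedness and positivity).** We have $|Y|\le1$ and $c\le\rho\le1/c$. The nuisance estimates $\hat\nu=(\hat\mu,\hat\omega,\hat\rho,\hat\pi)$ satisfy $|\hat\mu|,|\hat\omega|\le1$ and $c\le\hat\rho,\hat\pi\le1/c$.

This assumption is in force throughout. The estimates are trained on separate data, on which we condition. With $\|\cdot\|_2$ the norm of $L^2(P_{X,M})$, let $e_\mu=\sup_a\|\hat\mu_a-\mu_a\|_2$, and define $e_\omega,e_\rho,e_\pi$ in the same way. The product error is
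$$R=e_\rho e_\mu+e_\pi e_\omega .$$
No nuisance parameter is assumed to be smooth in the dose.

## 3 SMOOTHING ALONG CURVES

In this section we construct a moment function for averages of $\eta$ and use it to define two estimators.

Let $W$ be a signed measure on $[0,1]^2$ with total variation $\|W\|$. Suppose that both marginals of $|W|$ have densities bounded by $D(W)$. The measure itself may be supported on a curve. Disintegrate it as $W(da,db)=W_1(a,db)\,da=W_2(b,da)\,db$, and set
$$\hat\psi_W=\frac{Y-\hat\mu_T}{\hat\rho_T}\int\frac{\hat\rho_b}{\hat\pi_b}\,W_1(T,db)+\frac1{\hat\pi_T}\int(\hat\mu_a-\hat\omega_{a,T})\,W_2(T,da)+\int\hat\omega\,dW. \tag{1}$$
We write $\psi_W$ when the true nuisance parameters are used.

**Lemma 1.** The moment function satisfies
$$\Big|\mathbb E\hat\psi_W-\int\eta\,dW\Big|\le C\|W\|R,\qquad|\hat\psi_W|\le CD(W),\qquad\mathbb E\hat\psi_W^2\le C\|W\|D(W).$$

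The proof is in Appendix A. Only the marginals of $W$ enter these bounds.

### 3.1 Straight level curves

A linear natural effect model postulates $g(\eta(a,b))=\beta_0+\beta_1a+\beta_2b$ for a known link $g$. On the link scale, the proportion mediated is $\kappa=\beta_2/(\beta_1+\beta_2)$. Leaving the link unspecified gives
$$\eta(a,b)=G\big((1-\kappa)a+\kappa b\big). \tag{2}$$
On $[0,1]$, the function $G$ is the dose-response curve. It need not be monotone. For definiteness we take $\kappa\in[-1,2]$, which allows the two pathways to have opposite signs. Put $\bar\kappa=\min(|\kappa|,|1-\kappa|)$ and $z_0=(1-\kappa)t+\kappa t'$.

Let $k$ be a continuous symmetric probability density supported in $[-1,1]$, and write $k_h=k(\cdot/h)/h$. Let $L_\kappa$ be the law of
$$\big(t+H\kappa U,\ t'-H(1-\kappa)U\big),\qquad U\sim k .$$
It is supported on the level line through the target, and $D(L_\kappa)\le C/\bar\kappa$. For this measure, (1) becomes
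$$\psi_{L_\kappa}=k_{H|\kappa|}(T-t)\frac{\rho_{T^+}}{\pi_{T^+}\rho_T}(Y-\mu_T)+\frac{k_{H|1-\kappa|}(T-t')}{\pi_T}(\mu_{T^-}-\omega_{T^-,T})+\int\omega\,dL_\kappa, \tag{3}$$
where $T^+=t'-\frac{1-\kappa}{\kappa}(T-t)$ and $T^-=t-\frac{\kappa}{1-\kappa}(T-t')$. This differs from the score of Zenati et al. (2025) in two ways. The nuisance parameters are evaluated at each unit's own dose and at its partner on the line, and the bandwidths do not shrink.

To estimate $\kappa$, fix a $C^1$ probability density $\phi$ with compact support in $(0,1)^2$, and let
$$A_j=\int\phi\,\partial_j\eta=-\int\eta\,\partial_j\phi,\qquad j=1,2.$$
If $G$ is Lipschitz, then $A_2=\kappa(A_1+A_2)$.

**Algorithm 1 (DML along a line).** Split the data into three equal folds. Carry out the following steps for each of their three cyclic orderings.

1. Fit $\hat\nu$ on the first fold.
2. On the second fold, let $\hat A_j$ be the mean of $\hat\psi_W$ with $W=-\partial_j\phi\,da\,db$. Let $\hat\kappa$ be the projection of $\hat A_2/(\hat A_1+\hat A_2)$ onto $[-1,2]$.
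3. On the third fold, compute the scores $\hat\psi_{L_{\hat\kappa}}$.

Undefined ratios and scores are set to zero. Return the mean $\hat\eta$ and the variance $\hat V$ of the $n$ scores.

### 3.2 Unknown level curves

When the level curve is not straight, we search among polynomial arcs through the target for the one along which $\eta$ looks flattest.

Fix a degree $\ell\ge1$, and let $N=\lceil8\ell^2/c^2\rceil$ and $h_0=\min(cH/2,c^2/8)$. Call a bandwidth $h$ *admissible* if $h\le h_0$ and $nh^3\ge16\ell^4/c^2$. Put $\epsilon=(nh)^{-1/2}$ and $I_h=[t-h,t+h]$.

**Algorithm 2 (DML along the flattest arc).**

1. Take as candidates the finitely many polynomials
$$p(a)=t'+\epsilon\sum_{i=1}^{\ell}v_i\Big(\frac{a-t}h\Big)^i,\qquad v\in\mathbb Z^\ell,$$
that satisfy $c/2\le|p'|\le2/c$ on $I_h$.
2. Cut $I_h$ into $N$ equal bins. Let $W_{p,j}$ be the law of $(U,p(U))$ for $U$ uniform on bin $j$. Let $\hat m_j(p)$ be the sample mean of $\hat\psi_{W_{p,j}}$.
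3. Choose $\hat p$ to minimize $\max_j\hat m_j(p)-\min_j\hat m_j(p)$.

Return $\hat\eta_h=N^{-1}\sum_j\hat m_j(\hat p)$, clipped to $[-1,1]$.

## 4 ASYMPTOTIC ANALYSIS

We now give the guarantees for both algorithms and show that the rates are optimal.

For $s\ge1$, let $\ell_s=\lceil s\rceil-1$. A function belongs to $\mathcal H^s$ if its derivatives of orders $1,\dots,\ell_s$ are bounded by $1/c$ and its $\ell_s$-th derivative is $(s-\ell_s)$-Hölder with constant $1/c$. In particular, $\mathcal H^1$ is a Lipschitz ball. A *kernel of order $\ell$* is a bounded function on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\ell$.

**Definition 2 (Unknown link).** The class $\mathcal F_{\kappa,s}$ consists of the surfaces (2) with $G\in\mathcal H^s$ and $|A_1+A_2|\ge c$.

**Theorem 1 (Asymptotic normality).** Let $\eta\in\mathcal F_{\kappa,1}$ with $\kappa\notin\{0,1\}$, and let $G$ be differentiable at $z_0$. Suppose that, in each fold, the four nuisance errors are $o_p(1)$ and $R=o_p(n^{-1/2})$. Then Algorithm 1 satisfies
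$$\sqrt n\,\big(\hat\eta-\eta(t,t')\big)=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi_{L_\kappa,i}-\eta(t,t')\big)+o_p(1)\xrightarrow{d}\mathcal N(0,V),$$
where $V=\operatorname{var}(\psi_{L_\kappa})<\infty$. Moreover, $\hat V\to V$ in probability.

The proof is in Appendix B. When $V>0$, Wald intervals are valid without undersmoothing. Subtracting two expansions gives root-$n$ asymptotic linearity for direct, indirect and total effects at fixed doses.

To study optimality, define for a class $\mathcal F$ of surfaces and $r\in[0,1]$
$$\mathfrak R_n(\mathcal F,r)=\sup_{\hat\nu}\ \inf_{\tilde\eta}\ \sup_{P:\ \eta\in\mathcal F,\ R\le r}\mathbb E_P\big|\tilde\eta-\eta(t,t')\big| .$$
The outer supremum runs over the spaces of $X$ and $M$ and over nuisance estimates on them. The estimator $\tilde\eta$ may use $\hat\nu$ and the $n$ observations in any way.

**Theorem 2 (The proportion mediated as a bandwidth).** Fix $s\ge1$. Uniformly in $n\ge2$, $\kappa\in[-1,2]$ and $r\in[0,1]$,
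$$\mathfrak R_n(\mathcal F_{\kappa,s},r)\asymp\min\big\{(n\bar\kappa)^{-1/2},\ n^{-s/(2s+1)}\big\}+r .$$
The upper bound is attained by an estimator that uses neither $\kappa$ nor $r$.

The usual nonparametric term therefore appears only when $\kappa$ is within order $n^{-1/(2s+1)}$ of no mediation or of complete mediation. We next drop model (2) and restrict only the level curve through the target.

**Definition 3 (Smooth level curve).** For $S>1$, a surface belongs to $\mathcal G_S$ if there is a function $\gamma\in\mathcal H^S$ on $[t-H,t+H]$, with $\gamma(t)=t'$ and $|\gamma'(t)|\ge c$, such that
$$\eta(a,b)-\eta(t,t')=g(a,b)\,\big(b-\gamma(a)\big)\qquad\text{for }|a-t|,|b-t'|\le H, \tag{4}$$
where either $g$ or $-g$ takes its values in $[c,1/c]$.

The function $g$ need not be continuous. For a smooth surface, the lower bounds on $|g|$ and $|\gamma'(t)|$ say that both pathways are active at the target.

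**Theorem 3 (The level curve sets the rate).** Fix $S>1$. For all sufficiently large $n$, uniformly in $r\in[0,1]$,
$$\mathfrak R_n(\mathcal G_S,r)\asymp n^{-S/(2S+1)}+r .$$
Algorithm 2 attains this rate with $\ell\ge S-1$ and $h=n^{-1/(2S+1)}$.

The upper bounds of Theorems 2 and 3 are proved in Appendices B and C, and the lower bounds in Appendix D. That appendix also proves that these gains require the mediator.

**Proposition 1 (Ignoring the mediator).** Let $t=t'$, and restrict the infimum in $\mathfrak R_n$ to estimators that do not use $M_1,\dots,M_n$. Even for $r=0$, the risk is then at least $n^{-s/(2s+1)}/C$ on $\mathcal F_{\kappa,s}$ for every $\kappa$. It is at least $n^{-1/3}/C$ on $\mathcal G_S$ for every $S$.

**Comparison with Zenati et al. (2025) and Xu et al. (2021).** At $t=t'$, the scores in both papers reduce to
$$K_h(T-t)(Y-\hat\omega_{t,t})/\hat\pi_t+\hat\omega_{t,t},$$
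which does not involve $M$ once $\hat\nu$ is fixed. Proposition 1 therefore applies to them with any kernel and bandwidth. On $\mathcal F_{1/2,1}$ with $r=0$, for example, their worst-case error is at least of order $n^{-1/3}$, while the optimal order is $n^{-1/2}$. Those papers also assume three derivatives of the nuisance parameters in the dose, which we do not need. In exchange, we assume a bounded outcome and control the nuisance errors over a range of doses.

The bandwidth of Algorithm 2 can be chosen without knowing the smoothness of the level curve. Let $h_j=2^{-j}h_0$, $0\le j\le J$, be the admissible dyadic bandwidths. Fix $x\ge1$ and put $\lambda_j=\sqrt{(x+j)/(nh_j)}$. With $C_1$ the constant of Lemma C.1, let $\hat\jmath$ be the smallest $j$ such that
$$|\hat\eta_{h_j}-\hat\eta_{h_i}|\le4C_1\lambda_i\quad\text{for all }j\le i\le J.$$

**Corollary 1 (Bandwidth selection).** Let $\eta\in\mathcal G_S$ for an unknown $S\in(1,\ell+1]$, and let $R\le n^{-1/2}$. For large $n$, with probability at least $1-2e^{-x}$, the error of $\hat\eta_{h_{\hat\jmath}}$ is at most $C_x(\log n/n)^{S/(2S+1)}$. If $S=\ell+1$ and $\gamma$ is a polynomial of degree at most $\ell$, the bound improves to $C_xn^{-1/2}$.

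For inference, select $\hat p$ on one sample of size $n$. Let $K$ be a kernel of order $\ell$, and let $W$ be the image of $K_h(a-t)\,da$ under $a\mapsto(a,\hat p(a))$. On a second sample of size $n$, compute the mean $\tilde\eta$ of $\hat\psi_W$ and its usual standard error $\widehat{\mathrm{se}}$.

**Corollary 2 (Asymptotic confidence interval).** Let $\eta\in\mathcal G_S$ be continuously differentiable near the target, with $S\le\ell+1$ and $\operatorname{var}(Y\mid T,M,X)\ge c$. Suppose that $nh^3\to\infty$, $nh^{2S+1}\to0$ and $\sqrt{nh}\,R=o_p(1)$. Then
$$(\tilde\eta-\eta(t,t'))/\widehat{\mathrm{se}}\xrightarrow{d}\mathcal N(0,1),\qquad\widehat{\mathrm{se}}=O_p((nh)^{-1/2}).$$

Both corollaries are proved in Appendix C.

## 5 EXAMPLES

**Total exposure.** Suppose that $M=vT+\varepsilon$ with $\varepsilon$ independent of $T$ given $X$, and that $\mu_a=\Phi(\alpha a+\beta^\top M,X)$ for an unknown function $\Phi$. For example, the outcome may respond to the sum of an administered hormone and the body's own production, which the dose suppresses. Then
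$$\eta(a,b)=\mathbb E\,\Phi\big(\alpha a+(\beta^\top v)b+\beta^\top\varepsilon,\,X\big).$$
This is model (2) with $\kappa=\beta^\top v/(\alpha+\beta^\top v)$, provided the denominator is nonzero. Positivity holds if $\pi$ is bounded away from zero and infinity and the conditional log-density of $\varepsilon$ is uniformly Lipschitz. Algorithm 1 uses neither structural equation, only their consequence (2).

**Transformed surfaces.** Let $\eta=G\circ\Lambda$, where $\Lambda$ has Hölder smoothness $S>1$ and two nonzero partial derivatives at the target, and $G$ is bi-Lipschitz. By the implicit function theorem, $\eta\in\mathcal G_S$ for small enough $H$ and $c$. The lower bound of Theorem 3 is proved with $G$ equal to the identity. An arbitrary unknown bi-Lipschitz link therefore leaves the minimax rate unchanged.

## 6 DISCUSSION

We have shown that the nonparametric cost of continuous mediation analysis comes from not knowing how the direct and indirect doses trade off against each other. Variation of the response across level curves does not affect the rate. This is compatible with the irregularity of dose-response curves in the unrestricted model, because (2) and (4) constrain the observed distribution. They must hold off the diagonal and cannot be checked from the dose-response curve alone.

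Our results concern rates. We have not determined the efficient variance in model (2), and we report no numerical evaluation. The constants in Algorithm 2 were chosen for the proof and would need tuning in practice. Level curves that are curved and tangent to an axis remain to be studied.

# APPENDIX

Appendix A analyzes the moment function. Appendices B and C prove the upper bounds and limit theorems for straight and unknown level curves. Appendix D proves the lower bounds.

## A MOMENT FUNCTION

*Proof of Lemma 1.* Let $w_1,w_2$ be the marginal densities of $|W|$. Assumption 1 gives
$$|\hat\psi_W|\le2c^{-3}w_1(T)+2c^{-1}w_2(T)+\|W\|.$$
The density of $T$ is at most $1/c$. Also $\int w_j^2\le\|W\|D(W)$ and $\|W\|\le D(W)$. The second and third bounds follow.

For the first bound, integrate out $Y$ and then $T$, conditionally on $(X,M)$:
$$\mathbb E\hat\psi_W=\int\mathbb E\Big[\frac{\rho_a\hat\rho_b}{\hat\rho_a\hat\pi_b}(\mu_a-\hat\mu_a)+\frac{\rho_b}{\hat\pi_b}(\hat\mu_a-\hat\omega_{a,b})+\hat\omega_{a,b}\Big]W(da,db).$$
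Since $\mathbb E[\rho_b\mid X]=\pi_b$ and $\mathbb E[\rho_b\mu_a\mid X]=\pi_b\omega_{a,b}$, the integrand minus $\eta(a,b)$ equals
$$\mathbb E\Big[\frac{\hat\mu_a-\mu_a}{\hat\pi_b}\Big\{\rho_b-\hat\rho_b+\frac{\hat\rho_b}{\hat\rho_a}(\hat\rho_a-\rho_a)\Big\}\Big]+\mathbb E\Big[\frac{\hat\pi_b-\pi_b}{\hat\pi_b}(\hat\omega_{a,b}-\omega_{a,b})\Big].$$
By the Cauchy–Schwarz inequality, this is at most $CR$ in absolute value. ∎

## B STRAIGHT LEVEL CURVES

### B.1 Estimating the direction

Let $\Delta=\hat\kappa-\kappa$ and $E=|\hat A_1-A_1|+|\hat A_2-A_2|$. If $E\le c/2$, then $|\hat A_1+\hat A_2|\ge c/2$, and so $|\Delta|\le CE$. Otherwise $|\Delta|\le3\le6E/c$. Hence, by Lemma 1 and conditionally on $\hat\nu$,
$$\mathbb E|\Delta|\le C(n^{-1/2}+R). \tag{5}$$
Substituting the estimated line into (2) gives
$$\int\eta\,dL_{\hat\kappa}=\int k(u)\,G(z_0+H\Delta u)\,du. \tag{6}$$

### B.2 Proof of Theorem 1

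Fix one ordering of the folds.

**Bias.** By (5), $\Delta=O_p(n^{-1/2})$. Since $k$ is symmetric and $G$ is differentiable at $z_0$, expression (6) equals $G(z_0)+o(|\Delta|)$. By Lemma 1, the mean of $\hat\psi_{L_{\hat\kappa}}$ given the first two folds is $\eta(t,t')+o_p(n^{-1/2})$. The same lemma gives $\mathbb E\psi_{L_\kappa}=\eta(t,t')$.

**Convergence of the score.** With probability tending to one, $D(L_{\hat\kappa})\le C/\bar\kappa$. The law of $(T,X,M)$ has density at most $1/c$ with respect to $da\otimes P_{X,M}$. The score is Lipschitz in the nuisance values on the ranges allowed by Assumption 1. Therefore
$$\|\hat\psi_{L_{\hat\kappa}}-\psi_{L_{\hat\kappa}}\|_{L^2(P)}\le C\bar\kappa^{-1}(e_\mu+e_\omega+e_\rho+e_\pi)=o_p(1).$$

We next show that $\kappa'\mapsto\psi_{L_{\kappa'}}$ is continuous at $\kappa$ in $L^2(P)$. Let $\mathbb H=L^2(P_{X,M})$. Suppose that $f\in L^2(\mathbb R;\mathbb H)$ and that affine maps $l_i$ converge to a nonconstant affine map $l$. Then $f\circ l_i\to f\circ l$ in $L^2(\mathbb R;\mathbb H)$. This is clear for continuous $f$ with compact support, and it extends to all $f$ by density.

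Apply this fact to $a\mapsto\mu_a$ and $b\mapsto\rho_b$, extended by zero. By the conditional Jensen inequality,
$$\|\pi_b-\pi_{b'}\|_2+\|\omega_{a,b}-\omega_{a',b'}\|_2\le C\big(\|\mu_a-\mu_{a'}\|_2+\|\rho_b-\rho_{b'}\|_2\big).$$
Because $\kappa\notin\{0,1\}$, every dose in (3) is a nonconstant affine function of $T$ or of $U$. For $\kappa'$ near $\kappa$, these doses stay in $[0,1]$ on the union of the two corresponding kernel supports. The kernel factors converge uniformly as $\kappa'\to\kappa$, and all factors are bounded. Continuity follows, and thus
$$\|\hat\psi_{L_{\hat\kappa}}-\psi_{L_\kappa}\|_{L^2(P)}=o_p(1).$$

**Conclusion.** By the conditional Chebyshev inequality, the centered mean of $\hat\psi_{L_{\hat\kappa}}-\psi_{L_\kappa}$ over the third fold is $o_p(n^{-1/2})$. Its conditional expectation is also $o_p(n^{-1/2})$, by the bias bound. Summing over the three orderings gives the expansion, and the central limit theorem gives the limit. By Markov's inequality, the empirical mean square of the same difference is $o_p(1)$. Hence $\hat V\to V$ in probability. ∎

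### B.3 Upper bound in Theorem 2

Let $h_n=n^{-1/(2s+1)}$, and define
$$q(\kappa)=\{n\max(\bar\kappa,h_n)\}^{-1/2}=\min\{(n\bar\kappa)^{-1/2},\,n^{-s/(2s+1)}\}.$$
Compute $\hat\kappa$ on one half of the sample. On the other half, average $\hat\psi_W$, with $W$ chosen as follows.

- If $\min(|\hat\kappa|,|1-\hat\kappa|)>h_n$, take $W=L_{\hat\kappa}$. By (6), the smoothing bias is at most $C|\Delta|$.
- Otherwise, take the image of $K(u)\,du$ under $u\mapsto(t+Hh_nu,\,t'+Hh_nu)$, where $K$ has order $\ell_s$. Then $\int\eta\,dW=\int K(u)G(z_0+Hh_nu)\,du$. By Taylor's theorem, the smoothing bias is at most $Ch_n^s=Cq(\hat\kappa)$.

In both cases, Lemma 1 bounds the conditional risk by $C(q(\hat\kappa)+|\Delta|+r)$.

The function $q$ is Lipschitz with constant $\frac12(nh_n^3)^{-1/2}$, which is at most $\frac12$ because $s\ge1$. Thus $q(\hat\kappa)\le q(\kappa)+|\Delta|$. Take expectations, apply (5), and use $n^{-1/2}\le q(\kappa)$. ∎

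## C UNKNOWN LEVEL CURVES

Let $\eta\in\mathcal G_S$ with $S\le\ell+1$, and write $\eta_0=\eta(t,t')$. Let $p_*$ be the Taylor polynomial of $\gamma$ at $t$ of degree $\ell_S$. The function $B(h)=\sup_{I_h}|\gamma-p_*|$ is nondecreasing and at most $h^S/c$. Supremum norms in this appendix are taken over $I_h$.

### C.1 Deviation bound

**Lemma C.1.** There is a constant $C_1$, depending only on $c$ and $\ell$, such that for every admissible $h$ and every $x\ge1$,
$$\mathbb P\Big(|\hat\eta_h-\eta_0|>C_1\big\{B(h)+R+\sqrt{x/(nh)}\big\}\Big)\le e^{-x}.$$

Integrating this bound at $h=n^{-1/(2S+1)}$ proves the upper bound in Theorem 3. This bandwidth is admissible for large $n$ because $S>1$.

*Proof.* **A good candidate exists.** Write $p_*-t'$ in powers of $(a-t)/h$, and round its coefficients to $\epsilon\mathbb Z$ to obtain $p_0-t'$. By admissibility, on $I_h$,
$$|p_*'-\gamma'(t)|\le2h/c\le c/4,\qquad|p_0'-p_*'|\le\ell^2\epsilon/h\le c/4 .$$
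So $p_0$ is a candidate, and $\|p_0-\gamma\|_\infty\le B_0:=B(h)+\ell\epsilon$.

**Distant candidates are not flat.** For a candidate $p$, let $d(p)=\|p-p_0\|_\infty$ and $m_j(p)=\int\eta\,dW_{p,j}$. Write $\operatorname{osc}(p)=\max_jm_j(p)-\min_jm_j(p)$. Since $\|p-t'\|_\infty\le2h/c\le H$, identity (4) holds along the graph of $p$. It gives
$$|m_j(p)-\eta_0|\le(d(p)+B_0)/c. \tag{7}$$
In particular, $\operatorname{osc}(p_0)\le2B_0/c$.

Markov's polynomial inequality states that $\|Q'\|_\infty\le\ell^2\|Q\|_\infty/h$ on $I_h$ for every polynomial $Q$ of degree at most $\ell$. Hence $p-p_0$ varies by at most $2\ell^2d(p)/N\le c^2d(p)/4$ on each bin.

On a bin containing $t$, where $p-p_0$ has a zero, (4) gives
$$|m_j(p)-\eta_0|\le cd(p)/4+B_0/c.$$
On a bin containing a maximizer of $|p-p_0|$, this difference has constant sign and absolute value at least $3d(p)/4$. Since $g$ also has constant sign,
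$$|m_j(p)-\eta_0|\ge3cd(p)/4-B_0/c.$$
Comparing the two bins yields
$$\operatorname{osc}(p)\ge cd(p)/2-2B_0/c. \tag{8}$$

**Controlling the noise.** Let $Z_j(p)=\hat m_j(p)-\mathbb E\hat m_j(p)$. Since $|p'|\ge c/2$, we have $D(W_{p,j})\le C/h$. Lemma 1 and Bernstein's inequality give, for some $c_1>0$,
$$\mathbb P(|Z_j(p)|>y)\le2e^{-c_1y^2/\epsilon^2},\qquad0<y\le2.$$
Let $v\in\mathbb Z^\ell$ be the difference between the integer coefficient vectors of $p$ and $p_0$. Equivalence of norms on polynomials gives $d(p)\ge c_2\epsilon|v|$ for some $c_2>0$. Also $d(p)\le2H\le1$. For $0<z\le1/\epsilon$, the event
$$|Z_j(p)|\le z\epsilon+cd(p)/8\quad\text{for all }p,j \tag{9}$$
therefore fails with probability at most
$$2Ne^{-c_1z^2}\sum_{v\in\mathbb Z^\ell}e^{-c_1(cc_2|v|/8)^2}\le Ce^{-c_1z^2}.$$

**Assembling the terms.** By Lemma 1, $|\mathbb E\hat m_j(p)-m_j(p)|\le CR$. On the event (9), compare the empirical oscillations of $\hat p$ and $p_0$. Using (8) and the definition of $\hat p$,
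$$\frac{cd(\hat p)}4-\frac{2B_0}c-2z\epsilon-CR\le\frac{2B_0}c+2z\epsilon+CR .$$
Hence
$$d(\hat p)\le C(B_0+z\epsilon+R). \tag{10}$$
By (7) and (9), every $|\hat m_j(\hat p)-\eta_0|$ obeys the same bound with a larger constant. So does $|\hat\eta_h-\eta_0|$.

Take $z=C'\sqrt x$, with $C'$ large enough that $Ce^{-c_1z^2}\le e^{-x}$. If $z\le1/\epsilon$, the lemma follows. If $z>1/\epsilon$, it holds for $C_1\ge2C'$ because $|\hat\eta_h-\eta_0|\le2$. ∎

### C.2 Proof of Corollary 1

Apply Lemma C.1 to each $h_j$, with $x+j$ in place of $x$. All these bounds hold together with probability at least $1-2e^{-x}$.

On this event, let $j^*$ be any index with $B(h_{j^*})\le\lambda_{j^*}/2$. Note that $R\le\lambda_j/2$ for every $j$, since $h_0\le1/4$. For $i\ge j^*$, monotonicity gives $|\hat\eta_{h_i}-\eta_0|\le2C_1\lambda_i$. So $j^*$ passes the selection rule, $\hat\jmath\le j^*$, and
$$|\hat\eta_{h_{\hat\jmath}}-\eta_0|\le6C_1\lambda_{j^*}.$$
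For large $n$, we can take $h_{j^*}$ within a factor of two of a small constant times $(\log n/n)^{1/(2S+1)}$. In the polynomial case $B=0$, and we take $j^*=0$. ∎

### C.3 Proof of Corollary 2

The assumptions give $B(h)=o(\epsilon)$, and (10) gives $\|\hat p-p_*\|_\infty=O_p(\epsilon)$. By the mean value theorem, $g(a,b)\to\partial_2\eta(t,t')$ as $(a,b)\to(t,t')$ off the level curve. On the curve, the value of $g$ is irrelevant. Thus (4) yields
$$\int\eta\,dW-\eta_0=\partial_2\eta(t,t')\int K_h(a-t)(\hat p-p_*)(a)\,da+o_p(\epsilon).$$
The integral vanishes, because $\hat p-p_*$ has degree at most $\ell$ and is zero at $t$. With Lemma 1, the conditional bias of $\tilde\eta$ is $o_p(\epsilon)$.

Conditioning on $(T,M,X)$ shows that
$$\operatorname{var}(\hat\psi_W)\ge c^7\,\mathbb E K_h(T-t)^2\ge1/(Ch).$$
Lemma 1 bounds the variance by $C/h$ and the fourth moment by $C/h^3$. The fourth central moment divided by $n\operatorname{var}(\hat\psi_W)^2$ is therefore $O(1/(nh))$. Conditionally on the first sample, this gives both Lyapunov's condition and ratio consistency of the sample variance. Slutsky's theorem completes the proof. ∎

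## D LOWER BOUNDS

We use Le Cam's bound in the following form. Suppose that two distributions of the sample, possibly mixtures, are at total variation distance at most $1/2$. If the target is constant over each and the two values differ by $\delta$, then every estimator has worst-case risk at least $\delta/4$. For i.i.d. samples, Pinsker's inequality shows that a Kullback–Leibler divergence of at most $1/(2n)$ per observation suffices. We also use that two random signs with means $u,u'\in[-\frac12,\frac12]$ have divergence at most $\frac43(u-u')^2$.

### D.1 Realizing a given surface

Let $F$ be $C^1$ on $[0,1]^2$, with $|F|,|\partial_1F|,|\partial_2F|\le1/8$. Let $X$ and $T$ be uniform on $[0,1]$, and let $U$ be uniform on $[-1,1]$, all independent. Given these, draw independent signs $\xi$ and $\zeta$ with means $\alpha_M(T,U)$ and $\alpha_Y(T,U)$. Put $M=(U,\xi)$ and $Y=\xi\zeta$. Then
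$$\pi=1,\qquad\mu_a=\xi\,\alpha_Y(a,U),\qquad\eta(a,b)=\mathbb E[\alpha_Y(a,U)\,\alpha_M(b,U)].$$

**Design I.** Take
$$\alpha_M(b,u)=\tfrac12\mathbf 1\{u\le b\},\qquad\alpha_Y(a,u)=\begin{cases}4F(a,0),&u<0,\\4\,\partial_2F(a,u),&u\ge0.\end{cases}$$
Both means lie in $[-\frac12,\frac12]$, so $\rho\in[\frac13,3]$. Moreover,
$$\eta(a,b)=F(a,0)+\int_0^b\partial_2F(a,u)\,du=F(a,b).$$
Neither $\rho$ nor $\pi$ depends on $F$. The laws for $F$ and $F+f$ satisfy
$$\mathrm{KL}\le C\Big\{\int f(a,0)^2\,da+\iint(\partial_2f)^2\Big\}. \tag{11}$$

**Design II.** Exchange the roles of $\alpha_M$ and $\alpha_Y$, and of the two arguments of $F$. Again $\eta=F$. Now neither $\mu$ nor $\pi$ depends on $F$, and (11) holds with the arguments exchanged.

In either design, let $\hat\nu$ be the true nuisance parameters at
$$F_0(a,b)=\{(1-\kappa)a+\kappa b\}/32 .$$
Then $R=0$ for every $F$. Below, $\varphi$ is a smooth function supported in $[-1,1]$ with $\varphi(0)=1$, and $c_0>0$ is a sufficiently small constant.

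### D.2 The sampling terms

**Theorem 2.** Let $m=\max(\bar\kappa,h_n)\le1$ and $\delta=c_0(nm)^{-1/2}$. Perturb $F_0$ by
$$f(a,b)=\delta\,\varphi\Big(\frac{(1-\kappa)a+\kappa b-z_0}m\Big). \tag{12}$$
We have $\delta\le c_0h_n^s\le c_0m^s$. Hence both $F_0$ and $F_0+f$ belong to $\mathcal F_{\kappa,s}$ and satisfy the bounds of D.1.

If $\kappa\le1/2$, use Design I. Here $|\kappa|=\bar\kappa\le m$, so $|f|+|\partial_2f|\le C\delta$. For each $b$, the function $f(\cdot,b)$ is supported on an interval of length at most $4m$. By (11),
$$\mathrm{KL}\le C\delta^2m=Cc_0^2/n.$$
If $\kappa>1/2$, the same computation applies in Design II. The two targets differ by $\delta=c_0q(\kappa)$, which gives the bound.

**Theorem 3.** Use Design I with $\kappa=1/2$. Let $h=n^{-1/(2S+1)}$, $\delta=c_0h^S$ and $f(a,b)=\delta\varphi((a-t)/h)$. The surface $F_0+f$ satisfies (4) with $g=1/64$ and
$$\gamma(a)=t'-(a-t)-64\,\delta\,\{\varphi((a-t)/h)-1\}.$$
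So $F_0$ and $F_0+f$ both belong to $\mathcal G_S$. By (11), $\mathrm{KL}\le C\delta^2h=Cc_0^2/n$, and the targets differ by $\delta$.

### D.3 The nuisance term

Let $P_0$ be Design I at $F_0$, with $\kappa=1/2$ in the case of Theorem 3. Write $\mu^0$ for its outcome regression.

Cut $[0,1]$ into $2n^2$ equal cells, and give each cell an independent uniform sign. Let $\sigma(x)$ equal this sign on the left half of the cell and its negative on the right half. Put
$$\chi_a=\sigma(X)\big(2\cdot\mathbf 1\{a\ge1/2\}-1\big),\qquad\delta=r/19 .$$
Define $P_\sigma$ by keeping the law of $X$ and the conditional law of $M$, and by setting
$$\pi_a=1+\chi_a/2,\qquad\mu_a=\mu^0_a+\frac{\delta\chi_a}{1+\chi_a/2},$$
with $Y$ still a sign. Then $\rho\in[\frac19,9]$, $e_\pi=\frac12$ and $e_\mu,e_\omega\le2\delta$. Hence $R\le19\delta=r$.

For each fixed $a$ and $\sigma$, the variable $\chi_a$ is a uniform sign under the law of $X$. The mediated response under $P_\sigma$ is therefore $F_0-2\delta/3$. Both of our classes are invariant under adding a constant, so this surface remains in the class.

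The density of $P_\sigma$ is a factor free of $\sigma$ multiplied by
$$(1+\chi_T/2)(1+Y\mu^0_T)+\delta Y\chi_T .$$
This is affine in $\sigma(X)$ and averages to the corresponding expression for $P_0$. The mixture of the laws $P_\sigma^{\otimes n}$ thus has the same density as $P_0^{\otimes n}$ whenever the $X_i$ fall in distinct cells. That event has probability at least $1/2$, so the total variation distance is at most $1/2$. Le Cam's bound gives a risk of at least $\delta/6$.

The maximum of this bound and that of D.2 is at least half their sum. This completes the proofs of Theorems 2 and 3. ∎

### D.4 Proof of Proposition 1

For any $\kappa$, use Design I and the perturbation (12), now with $m=h_n$ and $\delta=c_0h_n^s$. Both surfaces belong to $\mathcal F_{\kappa,s}$ and satisfy the bounds of D.1. Here $z_0=t$.

Given $(X,T)$, the outcome is a sign with mean $F(T,T)$. The divergence between the two laws of $(X,T,Y)$ is therefore at most
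$$C\int f(a,a)^2\,da\le C\delta^2h_n=Cc_0^2/n .$$
The targets differ by $\delta$, which proves the first claim.

For $s=1$ and $\kappa=1/2$, both surfaces satisfy (4) with $\gamma(a)=2t-a$ and $|g-1/64|\le Cc_0$. They therefore belong to $\mathcal G_S$ for every $S$, which proves the second claim. ∎
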